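\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\eop}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Extensions of the core that are non-empty on all superadditive games: quorums and divisibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which objections a solution for NTU games can respect if it must be non-empty on every superadditive game. There are infinitely many potential players, individually rational pay-offs are bounded, and non-levelness is not assumed. Solutions select imputations and are anonymous, covariant, weak secession consistent and antimonotonic in a strengthened sense. We show that such a solution can reject an imputation whose blocking coalitions all have sizes in a given set $L$ if and only if the greatest common divisor of $L$ is one. We also show that every superadditive game has an imputation at which no three players block both together and in each of their three pairs. Neither the trio alone nor the three pairs alone can always be avoided.
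\end{abstract}

\noindent JEL Classification No.: C71.

\section{Introduction}

The core of a game without transferable utility (an NTU game) respects every objection of every coalition, and so it is often empty, even for superadditive games. Its classical axiomatizations rest on consistency (Peleg, 1985) or on antimonotonicity (Keiding, 1986). Bhattacharya (2022) combines the two approaches on a domain free of the non-levelness condition. With his \emph{weak} secession consistency, the core turns out to be only the smallest solution obeying the axioms. The larger solution he proposes is built on equal division, so it compares the pay-offs of different players.

This leaves room for a question that does not seem to have been raised. Can a weakly secession consistent and antimonotonic solution be non-empty on \emph{all} superadditive games, make no such comparisons, and still respect some objections? The familiar ways around an empty core do not settle this. The equal division core (Selten, 1972; Bhattacharya, 2004) compares utility levels. The aspiration core (see Arribillaga, 2016) relaxes feasibility. Restricting the coalitions that may form, as in Kaneko and Wooders (1982), gives up anonymity.

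Under the axioms of Section 3, which include a strengthening of antimonotonicity, the answer is arithmetical. A solution cannot reject any imputation that is blocked only by pairs, however many there are. The same holds for trios. But it can reject some imputations that are blocked only by pairs and trios. In general, a set of coalition sizes can be grounds for rejection exactly when its greatest common divisor is one (Theorem 3).

The negative half rests on superadditive games with transferable utility in which every imputation leaves $k$ players all of whose subcoalitions of size divisible by $d$ block (Theorem 1). The closest result we know is due to Glitzner and Manlove (2026). They use nested groups of $3^j$ agents to build roommate problems in which every matching leaves some agent in $k$ blocking pairs. We too use nested groups, in a different model, and obtain a complete pattern of blocking coalitions where they obtain a star.

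For the positive half we introduce \emph{quorum cores}. Here an objection counts only if it survives the secession of some of the objectors, as long as a quorum remains. For coalitions of size $k$, a quorum of order $k/\log^2k$ gives non-emptiness on all superadditive games, whatever the number of players, while a quorum above $(k+1)/2$ does not (Theorem 2). For trios the exact answer is two (Theorem 4). We prove existence by rounding a fractional outcome obtained from Scarf (1967). This method is known from Nguyen and Vohra (2018) and Cs\'aji (2025), who keep stability and perturb capacities, whereas we keep feasibility exact. A gap between the number of agents needed to sustain a group and the number needed to object also appears in the public goods model of Fish et al.\ (2024).

Section 2 fixes the notation and Section 3 lists the axioms. Section 4 contains the main results. Section 5 treats trios, and Section 6 closes with what remains open.

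\section{Preliminary definitions and notation}

The set $U$ of potential players is infinite throughout. A coalition is a non-empty finite subset of $U$. We write $x_S$ for the restriction of a vector $x$ to $S$, $x(S)$ for $\sum_{i\in S}x_i$, and $y\gg x$ if $y$ exceeds $x$ in every coordinate. A vector of ones is denoted by $\mathbf 1$. Logarithms are to base 2.

\head{Definition 1} A \textbf{game} $(N,V)$ consists of a coalition $N$ and, for each coalition $S\subseteq N$, a non-empty, closed, proper subset $V(S)$ of $\R^S$ which is comprehensive (if $x\in V(S)$ and $y\le x$, then $y\in V(S)$). Put $b_i=\max V(\{i\})$. As in Bhattacharya (2022), $\Gamma$ is the class of games in which $\{x\in V(S)\mid x\ge b_S\}$ is bounded for every $S$. All our games belong to $\Gamma$.

\medskip
A game is \emph{superadditive} if $V(S)\times V(T)\subseteq V(S\cup T)$ for disjoint $S$ and $T$. It is a \emph{TU game} if $V(S)=\{x\mid x(S)\le v(S)\}$ for some numbers $v(S)$. The subgame on $S$ is denoted by $(S,V_S)$.

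A coalition $S$ \emph{blocks} $x$ if $y\gg x_S$ for some $y\in V(S)$; equivalently, if $x_S$ is interior to $V(S)$. Let $X(N,V)$ be the set of vectors in $V(N)$ that $N$ does not block, and let $I(N,V)=\{x\in V(N)\mid x\ge b\}$. An \emph{imputation} is a member of $X(N,V)\cap I(N,V)$. The \emph{core} consists of the vectors in $V(N)$ that no coalition blocks. Since $I(N,V)$ is compact, each of its points lies weakly below an imputation.

\head{Definition 2} A \textbf{quorum rule} assigns to each positive integer $k$ an integer $q(k)$ with $1\le q(k)\le k$. A \textbf{quorum} of a coalition $K$ is a subset of $K$ with at least $q(|K|)$ members. We say that $K$ \textbf{firmly blocks} $x$ if each of its quorums can be partitioned into coalitions that block $x$. The \textbf{quorum core} $C_q(N,V)$ is the set of imputations that no coalition firmly blocks.

\medskip
In a superadditive game, firm blocking simply means that every quorum blocks. Every quorum core contains the core. The rule $q(k)=k$ gives the core itself, and the rule $q(k)=1$ gives all imputations.

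\section{The main axioms}

A \emph{solution} $\sigma$ selects a subset $\sigma(N,V)$ of $V(N)$ for every game in $\Gamma$. We take five axioms from Bhattacharya (2022); the fifth goes back to Keiding (1986).

\head{1. Pareto Optimality (PO):} $\sigma(N,V)\subseteq X(N,V)$.

\head{2. Irrelevance of $\sigma$-empty Coalitions (IREC):} If $I(N,V)\ne\emptyset$ and $\sigma(S,V_S)=\emptyset$ whenever $S\subsetneq N$ and $|S|\ge2$, then $\sigma(N,V)\neq\emptyset$.

\head{3. Weak Secession Consistency (WSC):} If $x\in\sigma(N,V)$ and $S\subsetneq N$ is a coalition, then $x_S\in\sigma(S,\tilde V^x_S)$. Here the reduced game has $\tilde V^x_S(S)=\{y\mid y\le x_S\}$ and $\tilde V^x_S(T)=V(T)$ for $T\subsetneq S$.

\head{4. Weak Continuity (WC):} Suppose that the games $(N,V^n)$ agree with $(N,V)$ on proper coalitions and that $V^n(N)\to V(N)$ in the Hausdorff distance. If $x^n\in\sigma(N,V^n)$ and $x^n\to x$, then $x\in\sigma(N,V)$.

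\head{5. Antimonotonicity (AM):} If $V'(N)=V(N)$ and $V'(S)\subseteq V(S)$ for all $S$, then $\sigma(N,V)\subseteq\sigma(N,V')$.

\medskip
We leave aside his weak internal stability axiom, which compares pay-offs across players. The next three axioms are standard.

\head{6. Individual Rationality (IR):} $\sigma(N,V)\subseteq I(N,V)$.

\head{7. Anonymity (AN):} $\sigma$ commutes with renaming the players by any injection of $N$ into $U$.

\head{8. Covariance (COV):} $\sigma$ commutes with all changes of utility scales $y_i\mapsto\alpha_iy_i+\beta_i$, where $\alpha_i>0$.

\medskip
The next axiom strengthens AM in the spirit of Maskin monotonicity. An efficient vector stays in the solution as long as no new objection to it appears.

\head{9. Strong Antimonotonicity (SAM):} Let $x\in\sigma(N,V)$ and $x\in X(N,V')$. Suppose that, for every $S$, each $y\in V'(S)$ with $y\gg x_S$ belongs to $V(S)$. Then $x\in\sigma(N,V')$.

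\medskip
Clearly PO and SAM imply AM. The last axiom is the one the core violates.

\head{10. Non-emptiness for Superadditive Games (NESG):} If $(N,V)$ is superadditive, then $\sigma(N,V)\ne\emptyset$.

\head{Observation 1} \emph{Every quorum core satisfies axioms 1--9.}

\head{Proof.} Whether a vector $x\in X(N,V)$ lies in $C_q(N,V)$ depends only on the family of coalitions that block it, and membership is preserved when this family shrinks. In the reduced game on $S$, the coalitions blocking $x_S$ are the proper subsets of $S$ that block $x$. These facts give PO, WSC, AM, IR, AN, COV and SAM.

In the setting of WC, $x\in V(N)$ because $V(N)$ is closed. If $x+2\epsilon\mathbf 1\in V(N)$ for some $\epsilon>0$, then for large $n$ we have $x+\epsilon\mathbf 1\in V^n(N)$ and $N$ blocks $x^n$, which is impossible. So $x\in X(N,V)$. Each coalition blocking $x$ is therefore proper, and blocks $x^n$ for all large $n$. Hence $x\in C_q(N,V)$.

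IREC is trivial if $|N|=1$. Otherwise take a smallest $S$ with $|S|\ge2$ and $I(S,V_S)\ne\emptyset$. Every imputation of $(S,V_S)$ is in its core, so $C_q(S,V_S)\ne\emptyset$. The hypothesis of IREC forces $S=N$.\eop

\section{The main results}

We begin with the objections that have to be ignored.

\head{Theorem 1} \emph{Let $d\ge2$ be an integer.}

\emph{(i) For every $k\ge1$ there is a superadditive TU game with $(d+1)^{(d+1)k}$ players and the following property. For each imputation $x$ there is a set $K$ of $k$ players such that every coalition $S\subseteq K$ of size divisible by $d$ blocks $x$.}

\emph{(ii) Let $\sigma$ satisfy PO, IR, AN, COV, WSC and SAM, and be non-empty on superadditive TU games. Then, in every game in $\Gamma$, $\sigma$ contains each imputation whose blocking coalitions all have sizes divisible by $d$.}

\head{Proof.} \emph{Part (i).} Put $h=(d+1)k$. Identify the player set $M$ with the words of length $h$ over $d+1$ letters. A \emph{cell} is the set of words with a given prefix, of any length from $0$ to $h$. Any two cells are nested or disjoint, and the size of each cell is $1$ modulo $d$. Put $\mu(B)=|B|/|M|$ and
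\[
c(S)=\sum\{\mu(B)\mid B\text{ is a cell and }d\nmid|S\cap B|\},\qquad v(S)=-c(S).
\]
If $d$ does not divide a sum, it fails to divide one of the terms. So $c$ is subadditive on disjoint sets and $v$ is superadditive. Also $c(M)=h+1$ and $c(\{i\})<(d+1)/d$.

Let $x$ be an imputation and put $a=-x$. Then $a(M)=h+1$ and $a_i<d+1$ for all $i$. The set $P=\{i\mid a_i\ge1/|M|\}$ has $a(P)\ge h$. For $i\in P$, let $B_i$ be the largest cell containing $i$ with $\mu(B_i)\le a_i$. Then
\[
\mu(B_i)\le a_i<(d+1)\mu(B_i),
\]
and so $\sum_{i\in P}\mu(B_i)>h/(d+1)=k$. By averaging, some word $\omega$ lies in $B_i$ for at least $k$ players $i\in P$. Let $K$ consist of $k$ of these players.

Take a coalition $S\subseteq K$ of size divisible by $d$. The cells $B_i$, $i\in S$, are nested, and the largest of them, $B^*$, contains $S$. A cell $B$ that contributes to $c(S)$ meets $S$ without containing it, so $B\subsetneq B^*$. Pick $i\in S\cap B$. Either $i\in B\subsetneq B_i$, or $B\supseteq B_i$ and hence $\omega\in B\subsetneq B^*$. Now, the cells that lie strictly inside a cell $B'$ and contain a given word have $\mu$-values summing to less than $\mu(B')\sum_{j\ge1}(d+1)^{-j}=\mu(B')/d$. Therefore
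\[
c(S)<\frac1d\Big(\sum_{i\in S}\mu(B_i)+\mu(B^*)\Big)\le\frac2d\sum_{i\in S}\mu(B_i)\le a(S).
\]
Thus $x(S)<v(S)$, and $S$ blocks $x$.

\medskip
\emph{Part (ii).} Let $x$ be such an imputation of $(N,V)$. Take the game $v$ of part (i) with $k=|N|$, and a vector $z$ that $\sigma$ selects for it. By PO and IR, $z$ is an imputation. By AN we may suppose that the set $K$ belonging to $z$ is $N$. Reduce the game to $N$, and then apply the change of scale $y\mapsto x+t(y-z_N)$ with $t>0$. By WSC and COV, $x\in\sigma(N,W^t)$ for a game with
\[
W^t(S)=\{y\mid y(S)\le x(S)+t(v(S)-z(S))\}\qquad\text{for }S\subsetneq N.
\]
If $S$ blocks $x$ in $(N,V)$, then $S\ne N$ and $d$ divides $|S|$, so $v(S)>z(S)$. The set $\{y\in V(S)\mid y\gg x_S\}$ is bounded because $x\ge b$. It therefore lies in $W^t(S)$ for all large $t$. Choosing $t$ large enough for all such $S$, SAM gives $x\in\sigma(N,V)$.\eop

We turn to the objections that can be respected. Let $q^*(1)=1$ and
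\[
q^*(k)=\max\Big\{1,\Big\lfloor\frac{k}{2000\log^2k}\Big\rfloor\Big\}\qquad\text{for }k\ge2.
\]
We have not tried to optimize the constant.

\head{Theorem 2} \emph{(i) The quorum core $C_{q^*}$ satisfies NESG, and hence all ten axioms.}

\emph{(ii) If $q(k)>(k+1)/2$ for some $k$, then $C_q$ is empty for some superadditive TU game.}

\medskip
We need two lemmas. Given non-negative weights $\lambda_K$ on the subcoalitions of a finite player set, the \emph{load} of player $i$ is $\sum_{K\ni i}\lambda_K$. We call $K$ \emph{weighted} if $\lambda_K>0$. A rule $q$ has the \emph{covering property} if the following holds whenever all loads are at most $1$ and every weighted $K$ has $q(|K|)\ge2$: the players of load $1$ can be covered by pairwise disjoint quorums of weighted coalitions.

Recall that a family $\mathcal B$ of subcoalitions of $N$ is \emph{balanced} if it carries positive weights giving every player of $N$ load $1$. A game $(N,V)$ is balanced if $z\in V(N)$ whenever $z_K\in V(K)$ for all $K$ in some balanced family. Scarf (1967) proves that a balanced game has a non-empty core if the individually rational part of each $V(S)$ is non-empty and bounded.

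\head{Lemma 2.1} \emph{If $q$ has the covering property, then $C_q$ satisfies NESG.}

\head{Proof.} Let $(N,V)$ be superadditive, and put
\[
A(K)=\{y\in\R^K\mid y_T\in V(T)\text{ for every quorum $T$ of }K\}.
\]
This set is closed and comprehensive, contains $b_K$, and lies in $V(K)$. Also $A(\{i\})=V(\{i\})$. Define a game $A'$ by $A'(K)=A(K)$ for $K\ne N$, letting $A'(N)$ consist of all $z$ such that $z_K\in A(K)$ for every $K$ in some balanced family. Then $A'(N)\supseteq A(N)$, and $A'$ meets the conditions of Scarf's theorem. So there are a vector $z$ and a balanced family $\mathcal B$ such that $z_K\in A(K)$ for $K\in\mathcal B$, while $z_K$ is interior to $A(K)$ for no coalition $K$. In particular $z\ge b$.

If $K\in\mathcal B$ has $q(|K|)=1$, then $z_K=b_K$. Discard these coalitions. Every player with $z_i>b_i$ still has load $1$. By the covering property, these players are covered by disjoint sets $T$ with $z_T\in V(T)$. The uncovered players have $z_i=b_i$, so superadditivity gives $z\in I(N,V)$.

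Take an imputation $x\ge z$. If $K$ firmly blocked $x$, every quorum of $K$ would block $x$, and hence $z$. Then $z_K$ would be interior to $A(K)$, a contradiction.\eop

The second lemma is a rounding argument of a standard kind, and uses three known facts.
\begin{itemize}
\item Real numbers attached to sets of size at most $m$ can each be rounded up or down so that, for every element, the sum over the sets containing it changes by at most $m$ (Beck and Fiala, 1981).
\item A binomial variable $Y$ has $\Pr(Y\ge R)\le2^{-R}$ whenever $R\ge6\,\mathrm{E}Y$ (a Chernoff bound).
\item Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $\Delta$ others. If $\mathrm{e}p(\Delta+1)\le1$, then with positive probability none occurs (the local lemma; see Alon and Spencer, 2016).
\end{itemize}

\head{Lemma 2.2} \emph{Let $m\ge16$ be an integer and $1/m\le\eta\le1$. Suppose that all loads are at most $1$ and all weighted coalitions have size at most $m$. Then some family of weighted coalitions covers every player of load at least $\eta$, and covers no player more than $108(\log m)/\eta$ times.}

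\head{Proof.} Round the numbers $2m^2\lambda_K/\eta$ by the Beck--Fiala theorem, and take that many copies of each $K$. Every player lies in at most $3m^2/\eta\le3m^3$ copies. A player of load at least $\eta$ lies in at least $m^2$ copies.

Put $t=6\log m$, and keep each copy independently with probability $t/m^2$. The bad event for player $i$ is that $i$ lies in at least $18t/\eta$ kept copies, or has load at least $\eta$ and lies in none. The expected number of kept copies containing $i$ is at most $3t/\eta$. So the bad event has probability at most $2^{-t}+\mathrm{e}^{-t}\le2m^{-6}$. It is mutually independent of all but at most $3m^3(m-1)$ others. Since $\mathrm{e}\cdot2m^{-6}\cdot3m^4<1$, some outcome avoids every bad event.\eop

\head{Proof of Theorem 2.} \emph{Part (i).} By Lemma 2.1 and Observation 1, it suffices to verify the covering property for $q^*$. Put a weighted coalition $K$ in class $j\ge1$ if $4^{j-1}<\log|K|\le4^j$. Every weighted coalition has a class, since $q^*(|K|)\ge2$ implies $|K|>2$. A player of load $1$ receives load at least $2^{-j}$ from class $j$, for some $j$.

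Apply Lemma 2.2 to class $j$, with $m=2^{4^j}$ and $\eta=2^{-j}$. This gives a family $\mathcal F_j$ that covers no player more than $108\cdot8^j$ times. The union $\mathcal F$ of these families covers all players of load $1$.

Let each $K\in\mathcal F_j$ collect the amount $1/(108\cdot16^j)$ from each of its members. No player gives more than $\sum_j2^{-j}=1$ in total. Since $16^j<16\log^2|K|$, the coalition $K$ collects at least $|K|/(1728\log^2|K|)\ge q^*(|K|)$. Hence the union of any $\mathcal F'\subseteq\mathcal F$ has at least $\sum_{K\in\mathcal F'}q^*(|K|)$ members. By Hall's theorem the coalitions in $\mathcal F$ have pairwise disjoint quorums. Finally, add each remaining player of load $1$ to the quorum of one coalition in $\mathcal F$ that contains this player.

\medskip
\emph{Part (ii).} Take $k+1$ players, with $v(S)=1$ if $|S|\ge q(k)$ and $v(S)=0$ otherwise. This game is superadditive because $2q(k)>k+1$. An imputation is non-negative and gives some player a positive amount. The other $k$ players block it firmly.\eop

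We can now answer our question. Let $L$ be a non-empty set of integers greater than one. Say that $\sigma$ \emph{responds to} $L$ if, in some game in $\Gamma$, it rejects an imputation whose blocking coalitions all have sizes in $L$.

\head{Theorem 3} \emph{(i) There is a solution on $\Gamma$ that satisfies PO, IR, AN, COV, WSC, SAM and NESG and responds to $L$ if and only if $\gcd L=1$. The single solution $C_{q^*}$, which also satisfies IREC, WC and AM, responds to every such $L$.}

\emph{(ii) If any one of AN, COV, WSC, SAM and NESG is dropped, some solution satisfies the other six axioms and responds to every $L$.}

\head{Proof.} \emph{Part (i).} If $\gcd L\ge2$, apply Theorem 1(ii) with $d=\gcd L$.

For the converse, take a finite non-empty $L_0\subseteq L$ and a player set with $|N|>\max L_0$. Define the \emph{test game} by $V(S)=\{y\mid y\le\mathbf 1\}$ if $|S|\in L_0$, and $V(S)=\{y\mid y\le0\}$ otherwise. The vector $0$ is an imputation, and is blocked precisely by the coalitions with sizes in $L_0$.

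If $\gcd L=1$, choose $L_0$ with $\gcd L_0=1$. There is then an $n_0$ such that every integer $n\ge n_0$ is a sum of members of $L_0$, repetitions allowed. Take $N$ so large that $q^*(|N|)\ge n_0$. Then $N$ firmly blocks $0$, so $C_{q^*}$ responds to $L$. It satisfies the axioms by Theorem 2.

\medskip
\emph{Part (ii).} In each example below, the retained axioms other than NESG follow directly from the definition. Except in the example for SAM, the solution rejects $0$ in a test game.

\emph{AN:} Fix $p\in U$, and select the imputations that no coalition containing $p$ blocks. For NESG, if $p\notin N$ take any imputation. Otherwise maximize $x_p$ over $I(N,V)$. If $S\ni p$ blocked the maximizer by $y$, then $(y,b_{N\setminus S})\in I(N,V)$ would give $p$ more.

\emph{COV:} Select the imputations that no coalition blocks by a vector with equal coordinates. For NESG we use the greedy argument of Farrell and Scotchmer (1988). Let $\theta(S)=\max\{t\mid t\mathbf 1\in V(S)\}$. Choose $S$ maximizing $\theta$, pay each member $\theta(S)$, remove $S$, and repeat. In the resulting vector, every coalition $T$ has a member who gets at least $\theta(T)$. The vector lies in $I(N,V)$, and any imputation weakly above it is selected.

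\emph{WSC:} Select the imputations at which some player belongs to no blocking coalition. NESG follows as in the example for AN.

\emph{SAM:} Select the imputations $x$ for which no $y\in V(N)$ has $y\ge x$ and $y\ne x$. NESG holds by compactness of $I(N,V)$. In the two-player game with $b=0$ and $V(N)=\{y\mid y\le(0,1)\}$, this solution rejects $0$, which no coalition blocks.

\emph{NESG:} Take the core.\eop

\section{A related solution: objections by trios}

The rule $q^*$ constrains only very large coalitions. In this section we settle the smallest non-trivial case exactly. Let $q_3(3)=2$, and $q_3(k)=1$ for $k\ne3$.

\head{Theorem 4} \emph{(i) The quorum core $C_{q_3}$ satisfies all ten axioms. In particular, every superadditive game in $\Gamma$ has an imputation at which there are no distinct players $i,j,l$ such that $\{i,j\}$, $\{i,l\}$, $\{j,l\}$ and $\{i,j,l\}$ all block.}

\emph{(ii) The last statement fails, even for TU games, if the list of four coalitions is shortened to the three pairs or to the trio.}

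\medskip
Part (ii) is Theorem 1(i) with $k=3$ and $d=2$ or $d=3$. For part (i) we need the covering property of $q_3$, for which we claim no priority. In an unweighted form it is stated as Theorem 5 of B\'erczi et al.\ (2015). Their Claim 7, however, uses the assertion that deleting any odd cycle from a factor-critical graph leaves a perfect matching. A triangle together with two non-adjacent vertices, each joined to the whole triangle, shows that this is false. We therefore give a complete proof. The 3-regular case is proved by Lu and Wang (2015) and Seb\H{o} (2019), and Proposition 3.1 of Berger and Holzman (2026) is closely related to Lemma 4.2 below.

In a graph, call a vertex set \emph{matchable} if it induces a subgraph with a perfect matching; the empty set is matchable. A non-empty set $C$ is \emph{factor-critical} if $C-u$ is matchable for every $u\in C$. Such a set is odd and connected. The \emph{neighbours} of a set are the outside vertices adjacent to it. A triangle $e$ in a graph with vertex set $D$ is \emph{nice} if $D-e$ is matchable. Besides Hall's theorem we use two classical results (see Lov\'asz and Plummer, 1986).
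\begin{itemize}
\item (Gallai--Edmonds) Every graph $G$ has a vertex set $A$ such that each component of $G-A$ is matchable or factor-critical. Moreover, $A$ can be matched into distinct factor-critical components, even if any one of these is excluded.
\item (Mendelsohn--Dulmage) In a bipartite graph, if one matching covers a set on one side and another covers a set on the other side, then some matching covers both sets.
\end{itemize}

Let $G$ be a factor-critical graph on $D$. Call a factor-critical set $C\subseteq D$ a \emph{piece} if $|C|\le|D|-3$, $C$ has at least two neighbours, and
\begin{itemize}
\item[(P1)] $D-C$ is matchable;
\item[(P2)] $D-C-y-y'$ is matchable for any distinct neighbours $y,y'$ of $C$.
\end{itemize}

\head{Lemma 4.1} \emph{If a factor-critical graph $G$ has a triangle $e$ that is not nice, then it has (a) two disjoint pieces joined by no edge, or (b) a piece with exactly two neighbours.}

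\head{Proof.} Apply the Gallai--Edmonds theorem to $G-e$. Let $A$ be the resulting set and $\mathcal O$ the family of factor-critical components. Since $D-e$ is even and not matchable, $|\mathcal O|\ge|A|+2$.

For a non-empty $\mathcal C\subseteq\mathcal O$, let $Y(\mathcal C)\subseteq A\cup e$ be the set of neighbours of its union. As $G$ is connected, we can pick $y\in Y(\mathcal C)$. In a perfect matching of $G-y$, each member of $\mathcal C$ sends an edge to $Y(\mathcal C)-y$. Thus
\begin{equation}\label{surplus}
|Y(\mathcal C)|\ge|\mathcal C|+1.
\end{equation}
Call $\mathcal C$ \emph{tight} if equality holds. In that case these edges exhaust $Y(\mathcal C)-y$, so the vertices outside $Y(\mathcal C)\cup\bigcup\mathcal C$ form a matchable set. Applying (\ref{surplus}) to $\mathcal O$ shows that $|\mathcal O|=|A|+2$ and that $\mathcal O$ is tight.

We first show that every $C\in\mathcal O$ satisfies (P1). Regard $e$ as a single vertex, and consider a non-empty $\mathcal C\subseteq\mathcal O\setminus\{C\}$. If it has no neighbour in $e$, it has more than $|\mathcal C|$ neighbours in $A$ by (\ref{surplus}). Otherwise it has the neighbour $e$ and at least $|\mathcal C|-1$ neighbours in $A$, because $A$ can be matched to all but one member of $\mathcal O\setminus\{C\}$. By Hall's theorem, the $|A|+1$ members of $\mathcal O\setminus\{C\}$ can be matched to $A$ and one vertex of $e$. Pair the other two vertices of $e$, and complete the matching inside the components other than $C$. This proves (P1).

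Now take a minimal tight family $\mathcal C$, a member $C$ of it, and distinct neighbours $y,y'$ of $C$. By minimality, each non-empty $\mathcal C'\subseteq\mathcal C\setminus\{C\}$ has at least $|\mathcal C'|+2$ neighbours. So $\mathcal C\setminus\{C\}$ can be matched onto $Y(\mathcal C)-y-y'$, which has the same size. Complete this matching inside these components, and add a perfect matching of the vertices outside $Y(\mathcal C)\cup\bigcup\mathcal C$. This proves (P2).

Each member of $\mathcal C$ avoids $e$ and has at least two neighbours by (\ref{surplus}), so it is a piece. We have (a) if $|\mathcal C|\ge2$, and (b) if $|\mathcal C|=1$.\eop

Only part (iii) of the next lemma is used later. The other parts carry the induction.

\head{Lemma 4.2} \emph{Let $G$ be a factor-critical graph on $D$, with $|D|\ge3$. Put non-negative weights on triangles that are not nice, and let $s(u)$ be $1$ minus the total weight of the triangles containing $u$.}

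\emph{(i) If $rr'$ is an edge and $s\ge0$ on $D-r-r'$, then $s(D-r-r')\ge1$.}

\emph{(ii) Let $r\in D$. Let $\pi$ be a function on $D-r$ with $0\le\pi\le s$, which vanishes off the neighbours of $r$ and has sum at most $1$. Then $s(D-r)-\pi(D-r)\ge1$.}

\emph{(iii) If $s\ge0$ on $D$, then $s(D)\ge2$.}

\head{Proof.} We use induction on $|D|$. If no triangle is weighted, then $s=1$ everywhere and all three parts are clear. This covers $|D|=3$. Otherwise Lemma 4.1 applies, and we establish two claims.

\medskip\noindent
\emph{Claim 1. If $C$ is a piece and $s\ge0$ on $C$, then $s(C)\ge1$.}

Build a graph $H$ from $C$, its neighbours, and the edges meeting $C$, as follows. Keep one neighbour $y_0$, merge all other neighbours into a vertex $y_1$, and add the edge $y_0y_1$. Since $C$ is factor-critical and is adjacent to both $y_0$ and $y_1$, the graph $H$ is factor-critical. It has $|C|+2<|D|$ vertices.

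A triangle with exactly one vertex in $C$ is nice, by (P2). So each weighted triangle $e$ meeting $C$ has at least two vertices in $C$, and becomes a triangle $e'$ of $H$. Transfer its weight to $e'$, adding weights when images coincide. This leaves $s$ unchanged on $C$.

Suppose that $H-e'$ has a perfect matching. If the matching uses $y_0y_1$, then $e\subseteq C$ and $C-e$ is matchable, so $e$ is nice by (P1). If not, each of $y_0,y_1$ either lies in $e'$ or is matched into $C$. Then $(C\cup\{y_0,y'\})-e$ is matchable in $G$ for some neighbour $y'\ne y_0$ with $e\subseteq C\cup\{y_0,y'\}$, so $e$ is nice by (P2). Both cases are impossible. Thus no weighted triangle of $H$ is nice, and part (i) for $H$ and the edge $y_0y_1$ proves the claim.

\medskip\noindent
\emph{Claim 2. Let $C$ be a piece with exactly two neighbours $y,y'$, and let $W=D-C-y-y'$. If $s\ge0$ on $W$ and at one or both of $y,y'$, then $s(W)\ge1$.}

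The set $W$ is non-empty, and is matchable by (P2). Obtain $H$ by contracting $C\cup\{y,y'\}$ to a vertex $\rho$. For $w\in W$, a perfect matching of $G-w$ matches exactly one of $y,y'$ into $C$, by parity, and the other into $W$. Hence $H$ is factor-critical. It has at least three vertices, and fewer than $G$.

A weighted triangle meeting $W$ avoids $C$. If it contains at most one of $y,y'$, transfer its weight to its image in $H$. The image is not nice. Indeed, a perfect matching of its complement, together with the triangle, would lift to $G$ so as to cover $W$ and exactly one of $y,y'$. The other of $y,y'$ forms a matchable set with $C$, so the original triangle would be nice.

For $w\in W$, let $\pi(w)$ be the weight of the triangle $\{w,y,y'\}$, or $0$ if there is no such triangle. Then $\pi(W)\le1$, since $s(y)\ge0$ or $s(y')\ge0$. Also $\pi$ vanishes off the neighbours of $\rho$. On $W$, the function playing the role of $s$ in $H$ is $s+\pi$. Part (ii) for $H$ and $\rho$ proves the claim.

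\medskip
Let $W_1,W_2$ be the two pieces in case (a) of Lemma 4.1, and the sets $C,W$ in case (b). They are disjoint and joined by no edge. Part (iii) follows at once from the claims.

For part (ii), we have $s\ge0$ off $r$, so the claims give $s(W_j)\ge1$ whenever $r\notin W_j$. If $r$ lies in neither set, the sum of $s-\pi$ over their union is at least $2-1$. If $r$ lies in one of them, $\pi$ vanishes on the other. As $s-\pi\ge0$ on $D-r$, part (ii) follows.

For part (i), if the edge $rr'$ avoids a piece, apply Claim 1. This always happens in case (a). Otherwise we are in case (b) and the edge has an end in $C$. It then avoids $W$ and at least one of $y,y'$, so Claim 2 applies.\eop

\head{Proof of Theorem 4(i).} By Lemma 2.1 and Observation 1, it suffices to verify the covering property. The reduction to factor-critical components follows Cornu\'ejols et al.\ (1982) and B\'erczi et al.\ (2015).

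Take weights $\lambda$ on trios, with all loads at most $1$. Form a graph $G$ by joining two players whenever they lie in a common weighted trio, and let $A$ be given by the Gallai--Edmonds theorem. Call a factor-critical component $D$ of $G-A$ \emph{needy} if all its players have load $1$ and there is no weighted trio $e\subseteq D$ with $D-e$ matchable. Every weighted trio meeting $D$ lies in $D\cup A$. For needy $D$, put
\[
g(D)=\sum_{e:\,e\cap D\ne\emptyset}\lambda_e\,|e\cap A|.
\]
If $|D|=1$, then $g(D)=2$. Otherwise Lemma 4.2(iii), applied to the trios inside $D$, gives
\[
2\le s(D)=\sum_{e:\,e\not\subseteq D}\lambda_e\,|e\cap D|\le2g(D).
\]
So $g(D)\ge1$ in both cases. The sum of $g$ over a family of needy components is at most the total load of their neighbours, and hence at most the number of these neighbours. By Hall's theorem the needy components can be matched into $A$. By the Mendelsohn--Dulmage theorem, some matching between $A$ and the factor-critical components covers both $A$ and all needy components.

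Complete this matching inside the components it meets and inside the matchable components. Each remaining component is factor-critical and not needy. It therefore either splits into a weighted trio and pairs, or has a matching that misses only a player of load below $1$. All the pairs and trios used are quorums of weighted trios, and they cover every player of load $1$.\eop

Since non-levelness is not needed, Theorem 4 applies to hedonic games. Represent the preferences by utilities, and let $V(S)$ consist of the vectors lying weakly below the pay-off of some partition of $S$. This game is superadditive. Take a partition whose pay-off lies weakly above the imputation of Theorem 4. Any coalition blocking the partition also blocks the imputation. So \emph{every hedonic game has an individually rational partition at which no trio blocks together with its three pairs.}

\section{A concluding remark}

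Theorem 3 determines which sets of coalition sizes a solution obeying our axioms can respond to, but it does not list all such solutions. Two questions seem to come next. Theorem 2 leaves a factor of order $\log^2k$ between the quorums shown to be possible and those shown to be impossible, and we do not know whether a fixed positive fraction of the coalition can serve as a quorum. Also, our patterns of blocking coalitions treat their members alike. We do not know whether Theorem 4(i) remains true when just one of the three pairs is removed from the list.

\section*{References}

\begin{description}
\item Alon, N. and J. H. Spencer (2016). \emph{The Probabilistic Method}, 4th ed. Wiley.

\item Arribillaga, R. P. (2016). ``Axiomatizing core extensions on NTU games''. \emph{International Journal of Game Theory}, \textbf{45}, 585--600.

\item Beck, J. and T. Fiala (1981). ``\,`Integer-making' theorems''. \emph{Discrete Applied Mathematics}, \textbf{3}, 1--8.

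\item B\'erczi, K., A. Bern\'ath and M. Vizer (2015). ``A note on V-free 2-matchings''. arXiv:1505.03717.

\item Berger, E. and R. Holzman (2026). ``A sharp bound on the integrality gap in the 3-set cover problem''. arXiv:2606.16921.

\item Bhattacharya, A. (2004). ``On the equal division core''. \emph{Social Choice and Welfare}, \textbf{22}, 391--399.

\item Bhattacharya, A. (2022). ``A look back at the core of games in characteristic function form: some new axiomatization results''. arXiv:2208.01690.

\item Cornu\'ejols, G., D. Hartvigsen and W. Pulleyblank (1982). ``Packing subgraphs in a graph''. \emph{Operations Research Letters}, \textbf{1}, 139--143.

\item Cs\'aji, G. (2025). ``Near-feasible solutions to complex stable matching problems''. arXiv:2502.02503.

\item Farrell, J. and S. Scotchmer (1988). ``Partnerships''. \emph{Quarterly Journal of Economics}, \textbf{103}, 279--297.

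\item Fish, S., Y. A. Gonczarowski and S. Hart (2024). ``Stable menus of public goods: a matching problem''. arXiv:2402.11370.

\item Glitzner, F. and D. Manlove (2026). ``A minimax perspective on almost-stable matchings''. arXiv:2601.14195.

\item Kaneko, M. and M. H. Wooders (1982). ``Cores of partitioning games''. \emph{Mathematical Social Sciences}, \textbf{3}, 313--327.

\item Keiding, H. (1986). ``An axiomatization of the core of a cooperative game''. \emph{Economics Letters}, \textbf{20}, 111--115.

\item Lov\'asz, L. and M. D. Plummer (1986). \emph{Matching Theory}. North-Holland.

\item Lu, H. and W. Wang (2015). ``Anti-factors of regular bipartite graphs''. arXiv:1511.09277.

\item Nguyen, T. and R. Vohra (2018). ``Near-feasible stable matchings with couples''. \emph{American Economic Review}, \textbf{108}, 3154--3169.

\item Peleg, B. (1985). ``An axiomatization of the core of cooperative games without side payments''. \emph{Journal of Mathematical Economics}, \textbf{14}, 203--214.

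\item Scarf, H. (1967). ``The core of an N-person game''. \emph{Econometrica}, \textbf{35}, 50--69.

\item Seb\H{o}, A. (2019). ``Ear-slicing for matchings in hypergraphs''. arXiv:1912.05486.

\item Selten, R. (1972). ``Equal share analysis of characteristic function experiments'', in \emph{Contributions to Experimental Economics}, Vol.\ 3 (H. Sauermann, Ed.). T\"ubingen: Mohr.
\end{description}

\end{document}
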